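# Polynomial-Time Recovery of the Hidden Layers of Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of threshold networks from random Gaussian examples. When the first-layer normals are linearly independent, we recover every gate with non-negligible low-order influence in time polynomial in the dimension, the width, and the condition number. The biases are arbitrary, and so is the function computed above the first layer. As a consequence, two-layer threshold networks with bounded condition number are properly learnable in polynomial time, with no assumption on the output weights. The recovery procedure tolerates moment errors of a size that does not depend on the input dimension, so it can also be applied to the Boolean outputs of a recovered layer. Iterating it, we learn networks of any fixed depth whose layers are nearly orthonormal, regular, and unbiased. These include random networks with polynomially decreasing widths, which we learn to inverse-polynomial error in polynomial time.

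## 1 Introduction

Networks of threshold gates are among the oldest models in learning theory. Training them is NP-hard (Blum & Rivest, 1992), and distribution-free learning is cryptographically hard at depth two (Klivans & Sherstov, 2009). Gaussian inputs and nondegenerate weights offer a standard way around such barriers. If the label is a *linear* combination of hidden units, its Hermite tensors have low rank, and tensor decomposition recovers the units in polynomial time (Janzamin et al., 2015; Zhong et al., 2017).

A nonlinearity above the hidden layer destroys this low-rank structure. General algorithms for functions of $k$ halfspaces use polynomial regression (Klivans et al., 2008) or work inside a relevant subspace (Vempala, 2010; Diakonikolas et al., 2025, 2026; Tikhonov & Vasilyan, 2026). Their guarantees are not polynomial in $k$, even for a majority of $k$ well-conditioned halfspaces.

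Goel & Panigrahy (2019) recover the lowest layer of a deep network in polynomial time when its thresholds are high and the upper network is a well-behaved polynomial. High thresholds make gates fire rarely, so their interactions are small. We ask whether recovery is possible when gates fire together and interact arbitrarily, and whether it can continue past the first layer.

We answer the first question affirmatively for full-rank threshold layers, and the second for a class of deep networks with tapering widths. Our method uses a symmetry. Rescaling one preactivation while fixing the others changes no sign, and hence no label. We show that moments of constant order identify these rescalings, and that the rescalings identify the gates. Section 2 sets up the model and Section 3 states the results.

**Contributions.**

- **First-layer recovery under an arbitrary upper network.** Hermite tensors of order at most $p+8$ stably determine every gate with non-negligible influence of order $p$. The order does not depend on the width.
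- **Two-layer threshold networks.** For bounded condition number, we give a proper polynomial-time learner. It needs no margin, no bound on weights or biases, and no influence assumption.
- **Deep threshold networks.** We transfer the recovery result to Boolean inputs and use it to learn tapering networks of any fixed depth, one layer at a time.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The extreme singular values of $A$ are $s_{\min}(A)$ and $s_{\max}(A)$. The standard Gaussian measure is $\gamma$, with one-dimensional density $\varphi$ and distribution function $\Phi$. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}(0)=1$. Accuracy and confidence parameters $\epsilon,\delta$ lie in $(0,1/2]$. Running times count real arithmetic operations, with spectral decomposition as a polynomial-time primitive.

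## 2 Preliminaries

### 2.1 Teacher model and observations

Let $x\sim\mathcal N(0,I_d)$. The first layer has a weight matrix $A\in\mathbb R^{k\times d}$ with linearly independent unit rows $a_1,\dots,a_k$, and a bias $b\in\mathbb R^k$. Everything above it is an unknown function $g:\{\pm1\}^k\to[-1,1]$. The teacher is
$$f(x)=g(\sigma),\qquad \sigma=\operatorname{sgn}(Ax+b).$$
The learner knows $k$ and receives independent pairs $(x,y)$ with $|y|\le1$ and $\mathbb E[y\mid x]=f(x)$.

### 2.2 Influence and evaluation

Define the smooth function $F(t)=\mathbb E\,g(\operatorname{sgn}(Ax+b+t))$ on $\mathbb R^k$. The *influence of order $p$* of gate $i$ is
$$\mathrm{Inf}_i^{p}=\max_{|\nu|\le p-1}|\partial^\nu\partial_iF(0)|,$$
where $\nu$ ranges over multi-indices. For $p=1$, it is the rate at which the mean label changes with the bias of gate $i$.

A list of pairs $(\hat a,\hat b)$ with $\|\hat a\|=1$ is a **$(p,\Lambda)$-recovery** if it can be indexed by a set $J\subseteq[k]$ so that

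1. $J$ contains every gate with $\mathrm{Inf}^p_i\ge1/\Lambda$, and
2. $\min_\pm\|(\hat a_i,\hat b_i)\pm(a_i,b_i)\|\le1/\Lambda$ for every $i\in J$.

Thus a recovery contains all influential gates and no spurious ones. Order and signs cannot be identified, because $g$ can absorb them.

### 2.3 Hermite tensors and gate-wise dilations

Put $G(z)=\mathbb Ef(x+z)=F(Az)$. Gaussian integration by parts expresses its derivatives through the Hermite polynomial tensors:
$$T_m:=\nabla^mG(0)=\mathbb E[y\,\mathrm{He}_m(x)]=\sum_{i_1,\dots,i_m}\partial_{i_1}\cdots\partial_{i_m}F(0)\;a_{i_1}\otimes\cdots\otimes a_{i_m}.\tag{1}$$
For any square-integrable $f$, Bessel's inequality gives $\|T_m\|^2\le m!\,\mathbb Ef^2$.

Let $u_1,\dots,u_k$ be the columns of the pseudoinverse of $A$, so that $a_i\cdot u_j=\delta_{ij}$. Define differential operators in $z$ by
$$D_i=u_i\cdot\nabla,\qquad S_i=a_i\cdot(z+\nabla)+b_i,\qquad\theta_i=S_iD_i.$$

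**Lemma 2.1 (Dilation identities).** *We have $[D_i,D_j]=[S_i,S_j]=0$ and $[D_i,S_j]=\delta_{ij}$. For every upper function $g$,*
$$\boxed{\theta_iG=0\qquad(1\le i\le k).}$$

*Proof.* The commutators follow from $[\partial_r,z_s]=\delta_{rs}$. Stein's identity gives $S_iG(z)=\mathbb E\,\phi(x+z)$, where $\phi(x)=(a_i\cdot x+b_i)f(x)$. Along a line with direction $u_i$, only the $i$th preactivation changes, and it does so at unit speed. On such a line, $\phi$ is therefore 1-Lipschitz, with derivative $f$ except at one point. Dominated convergence yields $D_iS_iG=G$. Finally, $D_iS_i=\theta_i+1$. ∎

## 3 Main Results

### 3.1 Assumptions and Interpretations

**Assumption 1 (Full-rank first layer).** $s_{\min}(A)\ge1/\kappa$.

This is the usual nondegeneracy condition of tensor methods. It allows $k=d$ and strongly correlated gates. We also write $\chi=s_{\max}(A)/s_{\min}(A)$. Since the rows are unit vectors, Assumption 1 holds with $\kappa=\chi$. For $k\le d/2$ independent uniformly random normals, $\chi=O(1)$ with high probability.

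The next assumption is used only for learning all layers of a deep network.

**Assumption 2 (Regular, nearly orthonormal layers).** The label is computed by
$$h^0=x,\qquad h^\ell=\operatorname{sgn}(A_\ell h^{\ell-1})\in\{\pm1\}^{k_\ell}\quad(1\le\ell\le L),\qquad y=\operatorname{sgn}(w_0+w\cdot h^L),$$
with known widths $d=k_0\ge k_1\ge\dots\ge k_L$. Every layer satisfies $\|A_\ell A_\ell^\top-I\|_{\rm op}\le\tau_\ell$. For $\ell\ge2$, the entries of $A_\ell$ are at most $\tau_\ell$ in absolute value.

Small entries make the preactivations of a layer nearly Gaussian. Near orthonormality then makes its outputs nearly independent. We will need $\tau_\ell$ to be polynomially small in $k_\ell$, which forces $k_{\ell-1}$ to be polynomially larger than $k_\ell$ for $\ell\ge2$. The output gate is unrestricted.

### 3.2 First-Layer Recovery and Two-Layer Learning

**Theorem 3.1 (First-layer recovery).** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, $p\ge1$, and $\Lambda\ge\max\{k,\kappa,Cp\}$. Given $k$, $p$, $\Lambda$ and $d^{p+8}\Lambda^{O(p)}$ examples, an algorithm running in time*
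$$\boxed{(d\Lambda)^{O(p)}}$$
*returns a $(p,\Lambda)$-recovery with probability at least $1-2/\Lambda$. This holds for every $b$ and $g$. It remains true if we only assume $\|\mathbb E[y\mid x]-f\|_{L^2(\gamma)}\le\Lambda^{-Cp}$.*

**On the exponent.** Linear growth in $p$ is unavoidable for statistical query algorithms. The products of $p$ coordinate signs are $\binom dp$ orthonormal functions whose gates have $\mathrm{Inf}^p_i\ge(2/\pi)^{p/2}$. For fixed $p$, learning them has statistical query complexity $d^{\Omega(p)}$ (Blum et al., 1994).

**Proof sketch.** We look for affine vector fields $Mx+c$ along which $f$ is constant. The tensors $T_1,\dots,T_{p+8}$ impose linear equations on $(M,c)$, and Lemma 2.1 supplies one solution per gate. The difficulty is to show that these few equations have no solution that moves an influential gate.

In the basis of the unknown gates, the derivative of $f$ along an affine field is a sum of terms that tilt or translate one gate. These terms are joint eigenfunctions of the $\theta_i$, with distinct eigenvalue vectors that have at most two nonzero entries. A polynomial of degree at most three in the $\theta_i$ therefore isolates any one of them, whatever the width. It follows that each influential normal is an approximate left eigenvector of every approximate solution $M$. A semidefinite program makes this eigenvector problem symmetric, and a random element of the solution space separates the gates.

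**From gates to predictions.** A Boolean function is *unate* if it is monotone, in one direction or the other, in each coordinate. Examples include every single threshold gate, and threshold networks of any depth with nonnegative weights. For such upper functions, the gates that we miss are not needed for prediction.

**Theorem 3.2 (Unate and two-layer networks).** *Suppose Assumption 1 holds and $g$ takes values in $\{\pm1\}$. The learner is given bounds on the parameters appearing in its running time. Each statement holds with probability at least $1-\delta$.*

1. *If $g$ is unate, then in time $\mathrm{poly}(d,\kappa,1/\epsilon,1/\delta)$ one can find at most $k$ gates such that some function of their outputs has error at most $\epsilon$.*
2. *If $g(\sigma)=\operatorname{sgn}(w_0+w\cdot\sigma)$, then a two-layer threshold network with at most $k$ hidden gates and error at most $\epsilon$ can be found in time*
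$$\boxed{d^{O(1)}\,(k/\epsilon\delta)^{O(\chi^2)}.}$$
3. *If, in part 2, every gate has $\mathrm{Inf}_i^1\ge\alpha$, then time $\mathrm{poly}(d,\kappa,1/\alpha,1/\epsilon,1/\delta)$ suffices.*

### 3.3 Further Implications

The error tolerance in Theorem 3.1 does not involve $d$. A central limit theorem can therefore meet it when the input is Boolean and each gate spreads its weight over many coordinates.

**Corollary 3.3 (Boolean inputs).** *Fix $p$, and let $A$ and $\Lambda$ be as in Theorem 3.1. Suppose $x$ is uniform on $\{\pm1\}^d$ and $\max_{ij}|A_{ij}|\le\Lambda^{-C_p}$ for a sufficiently large $C_p$. Then a $(p,\Lambda)$-recovery can be found in time $\mathrm{poly}(d,\Lambda)$ with probability at least $1-2/\Lambda$. Influences are still those of the Gaussian model.*

The outputs of a recovered layer are Boolean inputs to the next one. The first layer may be recovered only in part, but raising the influence order by eight at each lower layer ensures that the missing gates do not affect the moments needed later.

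**Theorem 3.4 (Learning all layers).** *For every $L$ there is a constant $C_L$ with the following property. Suppose Assumption 2 holds with $\tau_\ell\le(\epsilon/k_\ell)^{C_L}$ for all $\ell$. Then an algorithm running in time*
$$\boxed{(d/\epsilon)^{O_L(1)}}$$
*returns, with probability at least $1-\epsilon$, a threshold network of the same depth, with widths at most $k_1,\dots,k_L$ and error at most $\epsilon$. Up to signed permutations of the hidden layers, each of its hidden weight vectors is within $\epsilon$ of that of a distinct teacher gate.*

**Corollary 3.5 (Random deep networks).** *Fix $L$ and a sufficiently large $C'_L$. Suppose $k_L\ge2$ and $k_{\ell-1}\ge k_\ell^{C'_L}$ for all $\ell$. Let the entries of each $A_\ell$ be independent $\mathcal N(0,1/k_{\ell-1})$ variables, and let the output gate be arbitrary. With probability at least $1-2/k_L$, the network is learned to error $1/k_L$ in time $\mathrm{poly}(d)$.*

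For widths $k_\ell\approx d^{c^\ell}$ with a small constant $c>0$, this error is inverse polynomial in $d$.

Appendices A and B invert the moments. Appendix C controls the missed gates, and Appendix D treats Boolean inputs. The theorems are proved in Appendix E.

## 4 Related Work

**Recovering a hidden layer.** The closest result is that of Goel & Panigrahy (2019). They also treat other activations. For threshold gates, Theorem 3.1 removes the high-threshold assumption and replaces their conditions on the upper network by an influence condition on the gate being recovered. Aubin et al. (2018) analyze committee machines with random weights in an asymptotic regime where the width is fixed as the dimension grows.

**Functions of halfspaces.** The exponent in Klivans et al. (2008) grows with the square of the Gaussian surface area, and this square is of order $k$ for a majority of $k$ orthogonal gates. Diakonikolas et al. (2026) allow log-concave inputs and adversarial noise, and Alman et al. (2026) allow arbitrary inputs. These results need no rank assumption, but are designed for a bounded number of halfspaces.

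**Deep networks.** Das et al. (2020) show that random sign networks become harder to learn as depth grows. Daniely et al. (2023) give an approximation scheme for random constant-depth networks with Lipschitz activations, with an exponent that grows with the accuracy. Layerwise learning with polynomially decreasing dimensions appears in Dandi et al. (2025) for targets built from polynomial features.

**Symmetries and moments.** Kayal (2012) recovers hidden linear forms of a polynomial from its Lie algebra of symmetries, and Cahill et al. (2023) estimate such algebras from data. Differential equations like those of Lemma 2.1 are known for orthant probabilities (Koyama & Takemura, 2015). Lasserre & Putinar (2015) recover algebraic boundaries from moments whose order grows with the degree of the boundary.

The angular rigidity lemma of Z. Chen et al. (2026) measures a linear perturbation by how it tilts each decision normal, and reads zero tilt as an eigenvector condition. Our residual in Appendix A.2 has this form. Our diagonalization step adapts Jennrich's method (Leurgans et al., 1993), and Appendix D uses Lindeberg replacement as in Mossel et al. (2010).

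## 5 Conclusion

Moments of constant order determine the influential gates of a full-rank threshold layer, whatever is computed from them. This gives polynomial-time learners for well-conditioned two-layer networks and for regular tapering networks of fixed depth.

The polynomial exponents are large, and we have not optimized them. We do not know whether Theorem 3.2(2) can be made polynomial in $\chi$. Overcomplete first layers, and deeper layers of comparable width or with strongly correlated gates, also remain open.

---

# Supplementary Material

## A Moment Equations and Gate Rigidity

This appendix and the next prove the following statement.

**Proposition A.1 (Stable inversion).** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds and $\Lambda\ge\max\{k,\kappa,C_0p\}$. Suppose we are given symmetric tensors with*
$$\|\hat T_m-T_m\|\le\eta:=\Lambda^{-C_0p}\qquad(1\le m\le p+8).$$
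*Then an algorithm running in time $(d\Lambda)^{O(p)}$ returns a $(p,\Lambda)$-recovery with probability at least $1-1/\Lambda$. If all entries of the $\hat T_m$ that involve a coordinate $j$ vanish, then every returned normal has $j$th coordinate zero.*

In Appendices A and B, $u\lesssim v$ means $u\le\Lambda^{Cp}v$ for an absolute constant $C$ that does not depend on $C_0$. We put $\rho=\eta^{1/8}$ and choose $C_0$ last.

### A.1 Reduction to bounded biases and dimension $2k$

**Biases.** For the analysis, replace each gate with $|b_i|>\Lambda$ by the constant $\operatorname{sgn}(b_i)$. This changes $f$ by at most $2\sqrt k\,e^{-\Lambda^2/4}$ in $L^2(\gamma)$. Since $\Lambda\ge C_0p$, Bessel's inequality shows that each $T_m$ with $m\le p+8$ changes by at most $\eta$ when $C_0$ is large.

The derivatives $\partial^\nu F(0)=D^\nu G(0)$ are contractions of these tensors with vectors $u_i$ of norm at most $\kappa$. Hence a gate with $\mathrm{Inf}_i^p\ge1/\Lambda$ retains influence at least $1/(2\Lambda)$, and in particular was not replaced. Call these gates *influential*. Deleting the replaced rows preserves Assumption 1. We may thus assume that there are at most $k$ gates, that $|b_i|\le\Lambda$, and that the tensor errors are at most $2\eta$.

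**Dimension.** Flatten $T_1,\dots,T_{p+8}$ along the first mode and concatenate them into a matrix $\mathsf T$ with $d$ rows. Define $\hat{\mathsf T}$ in the same way. By (1), $\mathsf T$ has rank at most $k$. Let the columns of $U$ be the top $\min\{k,\operatorname{rank}\hat{\mathsf T}\}$ left singular vectors of $\hat{\mathsf T}$, and put $P=UU^\top$.

The Eckart–Young theorem gives $\|(I-P)\hat{\mathsf T}\|\le\|\hat{\mathsf T}-\mathsf T\|\lesssim\eta$. Projecting one mode at a time and using symmetry, we obtain
$$\|P^{\otimes m}\hat T_m-T_m\|\lesssim\eta.$$

Put $n=2k$. The sum of the range of $U$ and the row space of $A$ admits a linear isometry $\iota$ into $\mathbb R^n$ with $\iota(Uv)=(v,0)$. The teacher with normals $\iota a_i$ has the same Gram matrix as the original, and hence the same $F$. By (1), its tensors are $\iota^{\otimes m}T_m$. They are within $\lesssim\eta$ of the computable tensors $(U^\top)^{\otimes m}\hat T_m$, padded with zeros.

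From now on, $A$, $G$, $T_m$ and $\hat T_m$ refer to this model in $\mathbb R^n$. Append to $A$ an orthonormal basis of the orthogonal complement of its row space. Treat the new rows as *dummy gates*, with zero bias, that $g$ ignores. Then
$$\|A\|_{\rm op}\le\sqrt n,\qquad\|A^{-1}\|_{\rm op}\le\Lambda,\qquad\sum_{l=1}^na_lu_l^\top=I,$$
and Lemma 2.1 holds for all $n$ gates.

### A.2 Rigidity of influential gates

For $X=(M,c)\in\mathbb R^{n\times n}\times\mathbb R^n$, define the operator
$$\mathsf X=\sum_{r,s}M_{rs}(z_s+\partial_s)\partial_r+c\cdot\nabla.$$
Let $\mathcal LX$ be the vector of all partial derivatives of $\mathsf XG$ at $0$ of order at most $p+6$. The linear map $\mathcal L$ depends linearly on $T_1,\dots,T_{p+8}$. Replacing $G$ by the polynomial $\sum_m\langle\hat T_m,z^{\otimes m}\rangle/m!$ gives a computable map $\hat{\mathcal L}$ with
$$\|\hat{\mathcal L}-\mathcal L\|_{\rm op}\lesssim\eta=\rho^8.\tag{A.1}$$

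We know three families of kernel elements.

- The pair $\Theta_l=(u_la_l^\top,b_lu_l)$ has operator $\theta_l$, so $\mathcal L\Theta_l=0$.
- If $l$ is a dummy gate, then $\mathcal L(0,u_l)=0$.
- If $c$ is supported on the padded coordinates, then $\hat{\mathcal L}(0,c)=0$.

For a unit vector $a$ and a scalar $\beta$, define the residual
$$r_{a,\beta}(M,c)=\bigl(M^\top a-\lambda a,\;a\cdot c-\lambda\beta\bigr),\qquad\lambda=a^\top Ma.$$
It is linear in $(M,c)$. It vanishes exactly when the field $Mx+c$ is tangent to the hyperplane $a\cdot x+\beta=0$.

**Lemma A.2 (Gate rigidity).** *For every influential gate $i$ and every $X$,*
$$\boxed{\|r_{a_i,b_i}(X)\|\lesssim\|\mathcal LX\|.}$$

*Proof.* Put $N_{ij}=a_i^\top Mu_j$ and $q_i=a_i\cdot c-\sum_jN_{ij}b_j$. Substitute $\nabla=\sum_ia_iD_i$ and $z+\nabla=\sum_ju_j(S_j-b_j)$ into $\mathsf X$. The diagonal terms annihilate $G$ by Lemma 2.1, so
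$$\mathsf XG=\sum_{i\ne j}N_{ij}S_jD_iG+\sum_iq_iD_iG.\tag{A.2}$$

The commutation relations give $[\theta_l,S_j]=\delta_{lj}S_j$ and $[\theta_l,D_i]=-\delta_{li}D_i$. Since $\theta_lG=0$,
$$\theta_l\,S_jD_iG=(\delta_{lj}-\delta_{li})\,S_jD_iG,\qquad\theta_l\,D_iG=-\delta_{li}\,D_iG.$$

Fix $i\ne j$. The operator $\theta_i\theta_j$ annihilates every term of (A.2) except those containing $S_jD_iG$ and $S_iD_jG$, and it multiplies these two by $-1$. The operator $\theta_j+1$ doubles the first and annihilates the second. Moreover, $D_jS_jD_iG=(\theta_j+1)D_iG=D_iG$. Therefore
$$-\tfrac12D_j(\theta_j+1)\theta_i\theta_j\,\mathsf XG=N_{ij}\,D_iG.\tag{A.3}$$
The operator $\sum_l\theta_l$ annihilates the first sum in (A.2) and negates the second. Therefore
$$\theta_i\Bigl(\sum_l\theta_l\Bigr)\mathsf XG=q_i\,D_iG.\tag{A.4}$$

Now let $i$ be influential, and choose $|\nu|\le p-1$ with $|D^\nu D_iG(0)|\ge1/(2\Lambda)$. Apply $D^\nu$ to (A.3) and (A.4), and evaluate at $0$. The operators on the left are sums of products of at most $p+6$ factors $S_l$ or $D_l$, whose coefficients are bounded by $\Lambda$. Each left side is thus a linear combination of entries of $\mathcal LX$ with coefficients of total size $\lesssim1$. It follows that
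$$|q_i|+\sum_{j\ne i}|N_{ij}|\lesssim\|\mathcal LX\|.$$

Finally, $M^\top a_i=\sum_jN_{ij}a_j$ and $a_i\cdot c=q_i+\sum_jN_{ij}b_j$. Up to errors $\lesssim\|\mathcal LX\|$, we therefore have $M^\top a_i=N_{ii}a_i$, $\lambda=N_{ii}$, and $a_i\cdot c=N_{ii}b_i$. ∎

## B Extracting the Gates

Gates of intermediate influence can leave $\mathcal L$ without a spectral gap, and its approximate kernel can contain matrices that are far from normal. The following procedure needs neither a gap nor normality.

### B.1 The algorithm

Write $\ker_t\mathcal B$ for the span of the eigenvectors of $\mathcal B^\top\mathcal B$ with eigenvalue at most $t^2$.

1. Compute an orthonormal basis $X_r=(M_r,c_r)$ of $\mathcal V=\ker_{\rho^4}\hat{\mathcal L}$.
2. On symmetric matrices, define $\mathcal M(Q)=(QM_r-M_r^\top Q)_r$. Compute an orthonormal basis $(Q_r)$ of $\mathcal Q=\ker_{\rho^2}\mathcal M$.
3. Find a symmetric $H$ with $(2n)^{-1}I\preceq H\preceq2\Lambda^2I$ and $\|Q_rHQ_s-Q_sHQ_r\|\le\rho$ for all $r,s$.
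4. Draw a standard Gaussian element $Q$ of $\mathcal Q$, and compute an eigenbasis of $R=H^{1/2}QH^{1/2}$. For each eigenvector $v$, form the candidate $a=H^{-1/2}v/\|H^{-1/2}v\|$.
5. For each candidate, minimize $\sum_r\|r_{a,\beta}(X_r)\|^2$ over $\beta\in[-\Lambda,\Lambda]$. Accept $(a,\beta)$ if the minimum is at most $\rho$.
6. Go through the accepted pairs, discarding one if its normal is within $1/\Lambda$ of a retained normal, up to sign. For each retained pair, return $(Ua'/\|a'\|,\beta)$, where $a'$ is the unpadded part of $a$.

### B.2 Proof of Proposition A.1

**Step 1.** By (A.1) and Lemma F.1, every $X\in\ker\mathcal L$ is within $\lesssim\rho^4\|X\|$ of $\mathcal V$. Also, $\|\mathcal LX\|\lesssim\rho^4\|X\|$ on $\mathcal V$. Lemma A.2 then gives
$$\|r_{a_i,b_i}(X_r)\|\lesssim\rho^4\qquad\text{for all influential }i\text{ and all }r.\tag{B.1}$$

**Step 2.** The $r$th component of $\mathcal M(a_ia_i^\top)$ is $a_i(M_r^\top a_i)^\top-(M_r^\top a_i)a_i^\top$. For influential $i$, it has norm $\lesssim\rho^4$ by (B.1). Lemma F.1 gives
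$$\operatorname{dist}(a_ia_i^\top,\mathcal Q)\lesssim\rho^2.\tag{B.2}$$

Conversely, let $Q\in\mathcal Q$ have unit norm. By Cauchy–Schwarz, $\|QM-M^\top Q\|\le\rho^2\|X\|$ for all $X=(M,c)\in\mathcal V$. Since $\Theta_l$ is close to $\mathcal V$,
$$\|Qu_la_l^\top-a_lu_l^\top Q\|\lesssim\rho^2\qquad(1\le l\le n).$$
Multiplying by $u_j^\top$ on the left and $u_l$ on the right gives $|u_j^\top Qu_l|\lesssim\rho^2$ for $j\ne l$. As $Q=\sum_{j,l}(u_j^\top Qu_l)a_ja_l^\top$, the matrix $Q$ is within $\lesssim\rho^2$ of $\mathcal D=\operatorname{span}\{a_la_l^\top:1\le l\le n\}$.

**Step 3.** The matrix $H_0=(A^\top A)^{-1}$ has spectrum in $[1/n,\Lambda^2]$ and satisfies $a_j^\top H_0a_l=\delta_{jl}$. Hence $QH_0Q'=Q'H_0Q$ for $Q,Q'\in\mathcal D$, and
$$\|Q_rH_0Q_s-Q_sH_0Q_r\|\lesssim\rho^2.$$
For large $C_0$, the ball of radius $\rho/4$ about $H_0$ is feasible. The constraints are convex, so the ellipsoid method finds a feasible $H$. By bilinearity, any feasible $H$ satisfies
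$$\|QHQ'-Q'HQ\|\lesssim\rho\,\|Q\|\,\|Q'\|\qquad(Q,Q'\in\mathcal Q).\tag{B.3}$$

**Step 4.** By Markov's inequality, $\|Q\|\le n\sqrt{2\Lambda}$ except with probability $1/(2\Lambda)$. The norm estimates below hold on this event.

Fix an influential gate $i$. By (B.2), there is a unit $E\in\mathcal Q$ with $\|E-a_ia_i^\top\|\lesssim\rho^2$. Write $Q=\xi E+Q'$ with $Q'\perp E$, so that $\xi\sim\mathcal N(0,1)$ is independent of $Q'$. Set
$$\omega=a_i^\top Ha_i\ge\frac1{2n},\qquad v=\omega^{-1/2}H^{1/2}a_i,\qquad\Pi=I-vv^\top,\qquad R'=H^{1/2}Q'H^{1/2}.$$
Applying (B.3) to $Q'$ and $E$ gives $\|R'vv^\top-vv^\top R'\|\lesssim\rho$, and hence $\|\Pi R'v\|\lesssim\rho$. Thus $R$ is within $\lesssim\rho$ of the symmetric matrix
$$R^0=(\xi\omega+v^\top R'v)\,vv^\top+\Pi R'\Pi.$$

Conditional on $Q'$, the eigenvalue of $R^0$ at $v$ has density at most $n$, and the other $n-1$ eigenvalues are fixed. It is within $\Delta=1/(4kn^2\Lambda)$ of one of them with probability at most $2n^2\Delta=1/(2k\Lambda)$. Otherwise, Weyl's inequality and the Davis–Kahan theorem show that $R$ has a simple eigenvalue whose unit eigenvector is within $\lesssim\rho$ of $\pm v$.

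Take a union bound over $i$. With probability at least $1-1/\Lambda$, every influential $a_i$ is within $\lesssim\rho$ of a candidate, up to sign.

**Step 5: influential gates are accepted.** For such a candidate, take $\beta=\pm b_i$ with the same sign. By (B.1), the objective is $\lesssim\rho^2$. This is at most $\rho$ for large $C_0$.

**Step 5: accepted pairs are gates.** An accepted pair satisfies $\|r_{a,\beta}(X)\|\le\rho^{1/2}\|X\|$ on $\mathcal V$. Since $\|r_{a,\beta}\|_{\rm op}\lesssim1$, Step 1 gives $\|r_{a,\beta}(X)\|\lesssim\rho^{1/2}\|X\|$ on $\ker\mathcal L$. Direct substitution yields
$$r_{a,\beta}(\Theta_l)=(a\cdot u_l)\,\bigl(a_l-(a\cdot a_l)a,\;b_l-(a\cdot a_l)\beta\bigr).$$
Because $a=\sum_l(a\cdot u_l)a_l$ is a unit vector, some $l$ has $|a\cdot u_l|\ge1/n$. For this $l$,
$$\min_\pm\|(a,\beta)\pm(a_l,b_l)\|\lesssim\rho^{1/2}.\tag{B.4}$$
Gate $l$ is not a dummy. If it were, $(0,u_l)$ would lie in $\ker\mathcal L$, yet its residual has norm $|a\cdot u_l|\ge1/n$.

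**Step 6.** Distinct gates satisfy $\|a_i\pm a_j\|\ge\sqrt2/\Lambda$. By (B.4), exactly one pair is therefore retained for each gate that has an accepted approximation.

If $c$ is supported on the padded coordinates, then $(0,c)\in\mathcal V$ and its residual is $(0,a\cdot c)$. So the padded part of an accepted $a$ has norm at most $\rho^{1/2}$. Since $\iota(Ua')=(a',0)$ and $\iota$ is an isometry, (B.4) also holds for the returned pair and the original gate in $\mathbb R^d$. For large $C_0$, the error is at most $1/\Lambda$.

The returned normals lie in the column space of $\hat{\mathsf T}$, which proves the support statement. All matrices have size $(d\Lambda)^{O(p)}$, which gives the running time. ∎

## C Prediction without the Missed Gates

In this appendix, $g$ takes values in $\{\pm1\}$. Fix $J\subseteq[k]$ and put $\zeta=\sum_{i\notin J}\mathrm{Inf}_i^1$.

**Lemma C.1 (Unate upper functions).** *If $g$ is unate, there is $\psi:\{\pm1\}^J\to\{\pm1\}$ with $\Pr[f\ne\psi(\sigma_J)]\le\zeta$.*

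*Proof.* Conditioning on the other preactivations and differentiating gives
$$\partial_iF(0)=\varphi(b_i)\,\mathbb E\bigl[g(\sigma^{i\to1})-g(\sigma^{i\to-1})\bigm|a_i\cdot x+b_i=0\bigr].$$
By unateness, the difference takes values in $\{0,2\}$ only, or in $\{0,-2\}$ only. Hence $\mathrm{Inf}_i^1/2$ is the Gaussian surface area of the part of the boundary of $\{f=1\}$ that lies in the $i$th hyperplane.

The gates in $J$ divide $\mathbb R^d$, up to a null set, into open convex cells. The boundary inside these cells has total area $\zeta/2$. Let $\psi$ be the more likely label on each cell. Applying Lemma F.3 to each cell and summing bounds the error by $\sqrt{\pi/2}\cdot\zeta/2\le\zeta$. ∎

The function $\psi$ need not be a threshold function. The next lemma repairs this.

**Lemma C.2 (Threshold upper functions).** *If $g(\sigma)=\operatorname{sgn}(w_0+w\cdot\sigma)$ and $\zeta\le1$, some threshold function of $\sigma_J$ has error at most $5\zeta^{1/\chi^2}$.*

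*Proof.* If $J=[k]$ the claim is trivial, and if $J$ is empty it follows from Lemma C.1. Otherwise, write $f=\operatorname{sgn}(V+V')$ with $V=w_0+w_J\cdot\sigma_J$ and $V'=w_{J^c}\cdot\sigma_{J^c}$. Let $m$ be a median of $V'$, and take $\psi$ from Lemma C.1. Define
$$E_+=\{V+m\ge0,\ \psi=-1\},\qquad E_-=\{V+m<0,\ \psi=1\}.$$
On $E_+\cap\{V'\ge m\}$ and on $E_-\cap\{V'\le m\}$, we have $f\ne\psi$.

The events $E_\pm$ depend only on $(Ax)_J$, and $V'$ depends only on $(Ax)_{J^c}$. The covariance $AA^\top$ dominates $s_{\min}(A)^2I$, which dominates $\chi^{-2}$ times the block-diagonal part of $AA^\top$. Lemma F.4 therefore gives $(\Pr[E_\pm]/2)^{\chi^2}\le\zeta$. It follows that $\operatorname{sgn}(V+m)$ has error at most $\zeta+4\zeta^{1/\chi^2}$. ∎

## D From Boolean to Gaussian Moments

Let $z$ be uniform on $\{\pm1\}^d$. For a function $f$, define the *Fourier tensor* $T_m^\square$ as follows. Its entry at $(j_1,\dots,j_m)$ is $\mathbb E[f(z)z_{j_1}\cdots z_{j_m}]$ if the indices are distinct, and zero otherwise. Bessel's inequality on the cube gives $\|T_m^\square\|^2\le m!\,\mathbb Ef(z)^2$.

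**Lemma D.1 (Dimension-free tensor comparison).** *Suppose $A$ has unit rows and entries bounded by $\tau\le1$ in absolute value. For every $b$, every $g$ with values in $[-1,1]$, and every $m\ge0$,*
$$\boxed{\|T_m^\square-T_m\|\le C_m\,k^{(m+3)/2}\,\tau^{1/(2m+8)}.}$$
*In particular, the laws of $\operatorname{sgn}(Az+b)$ and $\operatorname{sgn}(Ax+b)$ are within $Ck^{3/2}\tau^{1/8}$ in total variation.*

*Proof.* For $0<\mu\le1$ and $\xi\sim\mathcal N(0,I_k)$, put $\Gamma(s)=\mathbb E\,g(\operatorname{sgn}(s+b+\mu\xi))$. Bessel's inequality gives $\|\nabla^r\Gamma(s)\|\le\sqrt{r!}\,\mu^{-r}$ for all $r$ and $s$.

By Lemma F.2, under either input law, $f$ and $\Gamma(A\,\cdot)$ differ in mean square by at most $4k(\mu+2\tau)$. Replacing $f$ by $\Gamma(A\,\cdot)$ therefore changes both tensors by at most $C_m\sqrt{k(\mu+\tau)}$. We make this replacement.

The columns $A_j$ of $A$ satisfy $\|A_j\|\le\sqrt k\,\tau$ and $\sum_j\|A_j\|^2=k$. For a tuple $\mathbf j=(j_1,\dots,j_m)$, set
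$$\phi_{\mathbf j}(s)=\nabla^m\Gamma(s)[A_{j_1},\dots,A_{j_m}],\qquad\pi_{\mathbf j}=\prod_{r=1}^m\|A_{j_r}\|.$$
The Gaussian entry is $\mathbb E\phi_{\mathbf j}(Ax)$.

Suppose first that the indices are distinct. By the fundamental theorem of calculus, the Boolean entry is $\mathbb E\phi_{\mathbf j}(Az')$. Here $z'$ is $z$ with these $m$ coordinates replaced by independent uniform variables on $[-1,1]$. We have $\|Az'-Az\|\le2m\sqrt k\,\tau$.

Next, replace the coordinates of $z$ by Gaussian ones, one at a time. The first two moments agree, so Taylor's theorem bounds the total change in $\mathbb E\phi_{\mathbf j}$ by $C\sup_s\|\nabla^3\phi_{\mathbf j}(s)\|\sum_j\|A_j\|^3$. The two entries thus differ by at most
$$C_m\,\pi_{\mathbf j}\,k^{3/2}\,\tau\,\mu^{-m-3}.$$
The sum of $\pi_{\mathbf j}^2$ over all tuples is $k^m$.

If an index repeats, the Boolean entry is zero and the Gaussian entry is at most $C_m\pi_{\mathbf j}\mu^{-m}$ in absolute value. The sum of $\pi_{\mathbf j}^2$ over these tuples is at most $m^2k^m\tau^2$. Altogether,
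$$\|T_m^\square-T_m\|\le C_m\Bigl(\sqrt{k(\mu+\tau)}+k^{(m+3)/2}\,\tau\,\mu^{-m-3}\Bigr).$$
Take $\mu=\tau^{1/(m+4)}$. The total variation bound is the case $m=0$, maximized over $g$. ∎

## E Proofs of the Main Theorems

**Proof of Theorem 3.1.** Let $\hat T_m$ be the empirical mean of $y\,\mathrm{He}_m(x)$ over $N$ examples. Each entry of $\mathrm{He}_m(x)$ has second moment at most $m!$, so
$$\mathbb E\|\hat T_m-\mathbb E\hat T_m\|^2\le m!\,d^m/N.$$
Bessel's inequality gives $\|\mathbb E\hat T_m-T_m\|\le\sqrt{m!}\,\Lambda^{-Cp}$. For large $C$ and $N=d^{p+8}\Lambda^{O(p)}$, Markov's inequality shows that the hypothesis of Proposition A.1 holds with probability at least $1-1/\Lambda$. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.1 with $p=1$, and let $J$ index the recovery. Then $\zeta\le k/\Lambda$. By Lemma F.2, the estimated gates reproduce $\sigma_J$, up to fixed signs, except with probability $2k\Lambda^{-2/3}$.

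Part 1 follows from Lemma C.1 with $\Lambda=\mathrm{poly}(k,\kappa,1/\epsilon,1/\delta)$.

For part 2, Lemma C.2 gives a threshold function of the estimated gates with error at most
$$\zeta'=5(k/\Lambda)^{1/\chi^2}+2k\Lambda^{-2/3}.$$
Let $N_1$ be the sample size in Lemma F.5. A choice $\Lambda=(k/\epsilon\delta)^{O(\chi^2)}$ ensures $\Lambda\ge\chi$ and $N_1\zeta'+2/\Lambda\le\delta/2$. Lemma F.5 then supplies the output gate.

For part 3, take $\Lambda\ge1/\alpha$. Then $J=[k]$, so the first term of $\zeta'$ is absent and a polynomial $\Lambda$ suffices. ∎

**Proof of Corollary 3.3.** Estimate the Fourier tensors of order at most $p+8$ by empirical means, to accuracy $\eta/2$ with probability at least $1-1/\Lambda$. For large $C_p$, Lemma D.1 places the Fourier tensors within $\eta/2$ of the $T_m$. Now apply Proposition A.1. ∎

**Proof of Theorem 3.4.** Let $K$ be a sufficiently large constant depending on $L$. Constants $C$ below may depend on $L$, but not on $K$. Define
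$$p_\ell=1+8(L-\ell),\qquad\Lambda_{L+1}=1/\epsilon,\qquad\Lambda_\ell=(k_\ell\Lambda_{\ell+1})^K\quad(1\le\ell\le L).$$
The widths are nonincreasing, so $\Lambda_\ell$ is at most a fixed power of $k_\ell/\epsilon$. Choose $C_L$ so that $\tau_\ell\le\Lambda_\ell^{-K}$.

Write $y=g_\ell(h^\ell)$, where $g_\ell$ is the true network above layer $\ell$. For $B\subseteq[k_\ell]$, let $c_\ell(B)$ be the Fourier coefficient of $g_\ell$ at $B$ under the uniform distribution.

*Idealized layers.* The matrix $\bar A_\ell=(A_\ell A_\ell^\top)^{-1/2}A_\ell$ has orthonormal rows, each within $\tau_\ell$ of the corresponding row of $A_\ell$. For $\ell\ge2$, its entries are at most $\tau_\ell+\sqrt{k_\ell}\,\tau_\ell^2\le2\tau_\ell$ in absolute value.

Let $z$ be standard Gaussian if $\ell=1$, and uniform on $\{\pm1\}^{k_{\ell-1}}$ otherwise. Lemma F.2 gives
$$\Pr[\operatorname{sgn}(A_\ell z)\ne\operatorname{sgn}(\bar A_\ell z)]\le Ck_\ell\tau_\ell^{2/3}.\tag{E.1}$$
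The vector $\operatorname{sgn}(\bar A_\ell z)$ is uniform if $\ell=1$. For $\ell\ge2$, it is within $Ck_\ell^{3/2}\tau_\ell^{1/8}$ of uniform by Lemma D.1. Induction on $\ell$ now gives
$$d_{\rm TV}\bigl(h^\ell,\ \mathrm{Unif}\{\pm1\}^{k_\ell}\bigr)\le\Lambda_\ell^{-1/2}.\tag{E.2}$$

*The invariant.* Stage $\ell$ computes a $(p_\ell,\Lambda_\ell)$-recovery for the teacher
$$\bar f_\ell(z)=g_\ell(\operatorname{sgn}(\bar A_\ell z)),$$
which has $\kappa=1$. Let $J_\ell$ index this recovery. Starting from $\hat h^0=x$, the stage sets $\hat h_i^\ell=\operatorname{sgn}(\hat a_i\cdot\hat h^{\ell-1})$ for the listed gates, and fills the other $k_\ell-|J_\ell|$ coordinates with zeros. We prove two claims by induction.

- **(a)** After a fixed signed permutation of $h^\ell$, the vector $\hat h^\ell$ agrees with $h^\ell$ on $J_\ell$, except with probability $\Lambda_\ell^{-1/2}$ over $x$.
- **(b)** If $|B|\le p_\ell$ and $B\not\subseteq J_\ell$, then $|c_\ell(B)|\le C/\Lambda_\ell$.

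After each stage, we absorb the signed permutation into the columns of the next weight matrix, or into $w$. This changes no later preactivation and preserves (E.2) and the bounds in Assumption 2.

*Obtaining the recovery.* For $\ell=1$, apply Theorem 3.1. Its misspecification condition follows from (E.1).

For $\ell\ge2$, use $\Lambda_{\ell-1}^2$ fresh examples. For $m\le p_\ell+8=p_{\ell-1}$, let the entry of $\hat T_m$ at distinct indices be the empirical mean of $y\,\hat h_{j_1}^{\ell-1}\cdots\hat h_{j_m}^{\ell-1}$. Set the other entries to zero.

Put $B=\{j_1,\dots,j_m\}$. If $B\subseteq J_{\ell-1}$, the expectation of this entry is within $C\Lambda_{\ell-1}^{-1/2}$ of $c_{\ell-1}(B)$, by (a) and (E.2). Otherwise the entry is zero, and (b) gives the same bound. By Markov's inequality, except with probability $C/\Lambda_{\ell-1}$, each $\hat T_m$ is within
$$Ck_{\ell-1}^{m/2}\Lambda_{\ell-1}^{-1/2}\le C\Lambda_\ell^{-K/2}$$
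of the Fourier tensor of $g_{\ell-1}$.

By (E.1) and Bessel's inequality, that tensor is within $Ck_\ell^{1/2}\tau_\ell^{1/3}$ of the Fourier tensor of $\bar f_\ell$. By Lemma D.1, the latter is within $Ck_\ell^{(m+3)/2}\tau_\ell^{1/(2m+8)}$ of the Hermite tensor of $\bar f_\ell$. For large $K$, these three errors sum to at most $\Lambda_\ell^{-C_0p_\ell}$. Proposition A.1 now returns the required recovery, and its normals are supported on $J_{\ell-1}$.

*Proof of (a).* For $\ell\ge2$, the support property implies $\hat a_i\cdot\hat h^{\ell-1}=\hat a_i\cdot h^{\ell-1}$ whenever the agreement in (a) holds at layer $\ell-1$. Use (E.2) to replace $h^{\ell-1}$ by $z$. Then apply Lemma F.2 around each row of $\bar A_\ell$, once for the estimated row and once for the row of $A_\ell$. The probability of any disagreement is at most
$$2\Lambda_{\ell-1}^{-1/2}+Ck_\ell\bigl(\Lambda_\ell^{-2/3}+\tau_\ell^{2/3}\bigr)\le\Lambda_\ell^{-1/2}.$$
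For $\ell=1$, the same bound holds without the first term.

*Proof of (b).* Since $\bar A_\ell$ has orthonormal rows, the function $F$ associated with $\bar f_\ell$ is
$$F(t)=\sum_Bc_\ell(B)\prod_{i\in B}(2\Phi(t_i)-1).$$
Hence $\bigl(\prod_{i\in B}\partial_i\bigr)F(0)=(2/\pi)^{|B|/2}c_\ell(B)$. Every gate outside $J_\ell$ has influence of order $p_\ell$ below $1/\Lambda_\ell$, which proves (b).

*The output gate.* The function $g_L$ is unate. Flipping coordinate $i$ of a uniform input therefore changes it with probability $|c_L(\{i\})|$. By (b), resampling all coordinates outside $J_L$ changes it with probability at most $Ck_L/\Lambda_L$. By averaging, the same bound holds for some fixed assignment of those coordinates.

Together with (a) and (E.2), this gives a threshold function of $\hat h^L$ with error at most $C\Lambda_L^{-1/2}$. Apply Lemma F.5 with $\delta=\epsilon$. The total failure probability is at most
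$$\epsilon/2+CN_1\Lambda_L^{-1/2}+C/\Lambda_L\le\epsilon.$$
Every stage runs in time $(d/\epsilon)^{O_L(1)}$. Each returned hidden weight vector has error at most $1/\Lambda_\ell+\tau_\ell\le\epsilon$. ∎

**Proof of Corollary 3.5.** Direct calculation gives
$$\mathbb E\|A_\ell A_\ell^\top-I\|^2=\frac{k_\ell(k_\ell+1)}{k_{\ell-1}},\qquad\mathbb E\sum_{i,j}(A_\ell)_{ij}^8=\frac{105\,k_\ell}{k_{\ell-1}^3}.$$
By Markov's inequality, layer $\ell$ satisfies Assumption 2 with $\tau_\ell=k_{\ell-1}^{-1/4}$, except with probability $2k_\ell^2k_{\ell-1}^{-1/2}+105k_\ell/k_{\ell-1}$. For large $C_L'$, these probabilities sum to at most $1/k_L$, and $\tau_\ell\le(k_Lk_\ell)^{-C_L}$. Apply Theorem 3.4 with $\epsilon=1/k_L$. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Approximate kernels).** *For a linear map $\mathcal B$ and $t>0$, we have $\|\mathcal BX\|\le t\|X\|$ on $\ker_t\mathcal B$. For every $X$, we have $\operatorname{dist}(X,\ker_t\mathcal B)\le\|\mathcal BX\|/t$.*

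*Proof.* Expand $X$ in an eigenbasis of $\mathcal B^\top\mathcal B$. ∎

**Lemma F.2 (Stability of a gate).** *Let $\|a\|=1$. Let $z$ be standard Gaussian, with $\tau=0$, or uniform on the cube, with $\tau\ge\|a\|_\infty$. Then $\Pr[|a\cdot z+\beta|\le t]\le t+2\tau$ for all $\beta$ and all $t\ge0$. If $\|(a',\beta')-(a,\beta)\|\le\epsilon$, then $a\cdot z+\beta$ and $a'\cdot z+\beta'$ are nonzero and have the same sign, except with probability $2\epsilon^{2/3}+2\tau$.*

*Proof.* The first claim follows from the bound on the Gaussian density and the Berry–Esseen theorem. For the second, the difference of the two affine forms has second moment at most $\epsilon^2$. It exceeds $t=\epsilon^{2/3}$ in absolute value with probability at most $\epsilon^{2/3}$. Now apply the first claim with this $t$. ∎

The next two lemmas are known results.

**Lemma F.3 (Gaussian isoperimetry in a convex set; Bakry & Ledoux, 1996; Caffarelli, 2000).** *Let $\mathcal C$ be open and convex, and let $E$ be a finite union of polyhedra. Let $s$ be the Gaussian surface area of $\partial E\cap\mathcal C$. Then*
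$$\min\{\gamma(\mathcal C\cap E),\gamma(\mathcal C\setminus E)\}\le\sqrt{\pi/2}\;s.$$

**Lemma F.4 (Gaussian reverse Hölder inequality; W.-K. Chen et al., 2015).** *Let $(Y_1,Y_2)$ be a centered Gaussian vector whose covariance $\Sigma$ satisfies $\Sigma\succeq q\operatorname{diag}(\Sigma_{11},\Sigma_{22})$ for some $q\in(0,1]$. For all measurable $E_1,E_2$,*
$$\Pr[Y_1\in E_1,\,Y_2\in E_2]\ge\bigl(\Pr[Y_1\in E_1]\Pr[Y_2\in E_2]\bigr)^{1/q}.$$

**Lemma F.5 (Fitting the output gate).** *Fix a feature map with at most $k$ coordinates, and suppose some threshold function of it has error at most $\zeta'$. From $N_1=O\bigl((k\log(1/\epsilon)+\log(1/\delta))/\epsilon\bigr)$ fresh examples, linear programming finds a threshold function with error at most $\epsilon$, except with probability $\delta/2+N_1\zeta'$.*

*Proof.* The sample is linearly separable except with probability $N_1\zeta'$. Threshold functions of the features have VC dimension at most $k+1$. Except with probability $\delta/2$, every one that is consistent with the sample therefore has error at most $\epsilon$ (Blumer et al., 1989). ∎
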